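# ONE POINT MOVES √n OTHERS: A CONTINUUM RANDOM TREE FOR BALANCED ASSIGNMENT

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Under a balance constraint, replacing one data point can change the labels of points far from it. We determine how many labels change in the random Euclidean assignment problem, in every dimension $d\ge5$. Match $n$ independent uniform points to $n$ others on a flat torus at minimum total squared distance, and resample one point. The number of partners that change, divided by $\beta_d\sqrt n$, converges to the Rayleigh law, for a constant $0<\beta_d<\infty$. The changes spread uniformly over the torus. More generally, the optimal matchings obtained by moving one point, measured in Hamming distance, converge to Aldous's continuum random tree. The proof reads the changes as a path in a random spanning tree of the region-adjacency circuit. Its main step is an estimate that closes above dimension four: the size of the dual potentials bounds the slow modes of the circuit, and those modes bound the fluctuations of the potentials.

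## 1 INTRODUCTION

A balanced assignment gives each program (a prototype, class or expert) a fixed share of the data. An item entering a full program must push another item out, which pushes out a third. Anonymous (2027) describes the population version of this effect. An infinitesimal shift drives a current through the graph of adjacent regions, so the motion of one boundary depends on the entire graph. That paper builds examples in which the dependence is arbitrarily strong.

This leaves open how large the effect is on a typical data set. A current records net flows, in which opposite reassignments cancel. The stability of an assignment depends on the number of items that actually change label.

We find this number for the standard random model. The chain of reassignments must connect the old and new positions of the resampled point, which are about $n^{1/d}$ spacings apart. Its length turns out to be of order $\sqrt n$ in every dimension $d\ge5$, and its limit law depends on the dimension only through a scale factor.

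**Assumptions and scope.** Both samples are uniform on a flat torus of fixed dimension $d\ge5$. The cost is quadratic and each program takes one item. No regularity of the resulting partition is assumed. Lower dimensions are not treated.

**Contributions.**

- **The square-root law.** We identify the joint limit law of the reassignment counts and show that the changes equidistribute in space (Theorem 3, Corollary 4).
- **Control of the random circuit.** Its conductances are unbounded, can be arbitrarily small, and each depends on the whole sample. We prove that its heat kernel decays at the Euclidean rate in every moment (Proposition 6, Theorem 7).
- **A tree limit from averaged estimates.** We obtain the continuum random tree without transitivity or uniform bounds on the conductances (Theorem 9).

## 2 Related work

**Stability of assignments.** The Jacobian of the cell masses is a graph Laplacian (Kitagawa et al., 2019). Anonymous (2027) interprets it as a law of boundary motion, which is the starting point here. In the worst case an exact matching algorithm has linear sensitivity; Yoshida & Zhang (2025) discuss this and give stable approximations.

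**Random assignment and its excitations.** Houdayer et al. (1998) compare Euclidean and mean-field matching numerically. Caracciolo et al. (2021) give numerical evidence that planar excitations behave like loop-erased random walk, and Caracciolo et al. (2026) relate optimal assignments to spanning trees. For independent costs, Mordant (2026) uses a change of variables with a matrix-tree factor to prove a central limit theorem. Lemma 2 is a calculation of the same kind and serves only as a tool. We know of no earlier rigorous determination of the order of the reassignment count in a dimension $d\ge3$.

**Spanning trees in high dimension.** Peres & Revelle (2004) prove convergence to the continuum random tree for lattice tori with $d\ge5$ and other transitive graphs. Archer et al. (2024) strengthen the topology, and Michaeli et al. (2021) bound the diameter without transitivity, under uniform degree and random-walk hypotheses. We borrow Peres and Revelle's auxiliary root and their division of walks into nearly independent segments. The hypotheses of these papers do not cover our circuit.

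**Analytic tools.** Large-scale regularity of optimal matching was developed variationally by Goldman et al. (2021). We instead combine a variance inequality with Green function bounds, as Gloria & Otto (2011) do in homogenisation. Lemma 5 adapts a line-crossing argument from finite-volume analysis (Eymard et al., 2000). Proposition 6 applies a Moser-type test function to the spectral embedding (Lyons & Oveis Gharan, 2018). The limit in Proposition 8 is a weighted version of the allocation of Huesmann & Sturm (2013).

## 3 Sampled assignments and their circuit

**Setup and notation.** Let $L=n^{1/d}$ and $\mathbb T=\mathbb R^d/L\mathbb Z^d$. The programs have sites $y_1,\dots,y_n$ and the items are $X_1,\dots,X_{n-1}$. All are independent and uniform on $\mathbb T$. Put $c_i(x)=\frac12\operatorname{dist}(x,y_i)^2$. For $x\in\mathbb T$, let $\sigma_x$ be the cheapest bijection from $\{X_1,\dots,X_{n-1},x\}$ to the programs. The *reassignment count* is

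$$N(x,x')=\#\{v:\ \sigma_x(X_v)\ne\sigma_{x'}(X_v)\}.$$

Potentials $w\in\mathbb R^n$ define

$$\psi=\min_i(c_i-w_i),\qquad \mathcal C_i=\{c_i-w_i=\psi\},\qquad a_i=|\mathcal C_i|.$$

We normalise $\int\psi=0$. Lifting periodically gives a tiling of $\mathbb R^d$ by convex polytopes, one for each lifted site, and $\psi(x)-|x|^2/2$ is concave. Write $T(x)$ for the site of the polytope containing $x$.

A facet $B$ between sites $y,y'$ is orthogonal to $y'-y$ and has conductance $|B|/|y'-y|$. Let $h_{ij}$ be the total conductance between $\mathcal C_i$ and $\mathcal C_j$, let $h_i=\sum_{j\ne i}h_{ij}$, and let $L_B$ be the associated Laplacian. Its energy is $\mathcal E(v)=\sum_{i<j}h_{ij}|v_i-v_j|^2$.

A function on programs is also viewed as a function on $\mathbb T$ that is constant on cells. We write $f_S$ for the mean of $f$ over a set $S$, and $\langle f\rangle=f_{\mathbb T}$.

**Lemma 1** (Masses determine the partition; known)**.** *The map $w\mapsto a$ is a $C^1$ diffeomorphism from $\{w:\text{all }a_i>0\}/\mathbb R\mathbf 1$ onto $\{a>0:\sum a_i=n\}$, with Jacobian $L_B$. The function $\psi$ depends only on $\sum a_i\delta_{y_i}$, and does so continuously, also when masses vanish.*

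These are standard facts of semi-discrete transport (Aurenhammer et al., 1998; Santambrogio, 2015; Kitagawa et al., 2019; for the torus, Bourne et al., 2023).

**Lemma 2** (Reassignments follow a spanning tree)**.** *Almost surely the sample determines potentials $w$ and a spanning tree $\mathcal T$ on the programs with the following properties.*

1. *If $x,x'$ are interior to $\mathcal C_i,\mathcal C_j$, then $N(x,x')$ is the distance from $i$ to $j$ in $\mathcal T$.*
2. *Given the sites, $a/n$ is uniform on the simplex.*
3. *Given the sites and masses, $\mathcal T$ has probability proportional to $\prod_{e\in\mathcal T}h_e$.*

We call the law in (3) the *weighted spanning tree*. By Kirchhoff's theorem, the mean flow along its path from $i$ to $j$ is the unit current. The circuit law is thus the signed average of the chain studied here.

## 4 The square-root law

Let $\mathcal D_k$ be the distance matrix of $k$ independent points of the Brownian continuum random tree. Equivalently, it is the limit in law of the distances between $k$ uniform vertices of a uniform labelled tree on $m$ vertices, divided by $\sqrt m$ (Aldous, 1991).

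**Theorem 3** (Square-root law)**.** *For every $d\ge5$ there is $\beta_d\in(0,\infty)$ such that, for every $k$ and fresh independent uniform points $U_1,\dots,U_k\in\mathbb T$,*

$$\boxed{\ \left(\frac{N(U_i,U_j)}{\beta_d\sqrt n}\right)_{i,j\le k}\ \Longrightarrow\ \mathcal D_k\ }$$

*In particular, the number of partners changed by resampling one item satisfies*

$$\mathbb P\big(N(U_1,U_2)>t\,\beta_d\sqrt n\big)\longrightarrow e^{-t^2/2}\qquad(t\ge0).$$

In other words, the torus with pseudometric $N/(\beta_d\sqrt n)$ and normalised volume converges to the continuum random tree in the Gromov–Prokhorov sense.

**Corollary 4** (The changes spread uniformly)**.** *Resample one item and rescale $\mathbb T$ to the unit torus. The empirical distribution of the sites whose item changes converges in probability to the uniform distribution.*

The next three subsections state the ingredients. All proofs are in Appendix B.

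### 4.1 Small displacements leave few slow modes

**Lemma 5** (Poincaré inequality)**.** *Let $Q$ be an open cube of side $r\le R$ on which $|T(x)-x|\le R$. Every vector-valued $v$ on the programs satisfies*

$$\int_Q|v-v_Q|^2\le3d\,rR\,\mathcal E_Q(v),$$

*where $\mathcal E_Q$ counts only the parts of facets inside $Q$.*

The factor $rR$, rather than $R^2$, is what will let the estimates close. Define a local scale by

$$s_i=1\vee\sup\{|x-y|:\ y\text{ a lifted site},\ x\text{ in its polytope},\ |x-y_i|\le2d|x-y|\}.$$

If $s_i\le R$, then $\mathcal C_i$ lies within $R$ of $y_i$, and $|T(x)-x|\le R$ on $B(y_i,2dR)$.

Given weights $m_i\ge a_i$, let $f_k$ be an orthonormal basis of $\ell^2(m)$ with $(L_Bf_k)_i=\lambda_km_if_k(i)$. The density of slow modes is

$$\rho_\lambda(i)=\sum_{0<\lambda_k\le\lambda}f_k(i)^2.$$

**Proposition 6** (Spectral bound)**.** *Let $p,M,A,R\ge1$ and $\lambda R^2\ge1$. Let $b$ be the fraction of programs with $s_i>R$ or $m_i>Aa_i$. Then, deterministically,*

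$$\frac1n\sum_i m_i\,\rho_\lambda(i)\,\big(\rho_\lambda(i)\wedge M\big)^{p-1}\le C_{p,d}\,A\big[(\lambda RA)^{dp}+M^{p-1}b\big].\tag{1}$$

### 4.2 The circuit bounds its own disorder

Let $Z$ be the walk that jumps from $i$ to $j$ at rate $h_{ij}/a_i$. It is reversible for $\pi=a/n$. Its heat kernel is $p_t(i,j)=\mathbb P_i(Z_t=j)/a_j$.

**Theorem 7** (Moment bounds)**.** *Let $d\ge5$. For every $p\ge1$, all large $n$ and all $t\ge1$,*

$$\mathbb E|\psi(0)|^p+\mathbb E s_1^p\le C_{p,d},\qquad \mathbb E\sum_i\pi_i\Big(p_t(i,i)-\frac1n\Big)^p\le C_{p,d}\,t^{-dp/2}.$$

Given $(y,a)$, let $\mathbb Q_n$ be the law of the lifted tiling, with its sites, seen from a uniform point. We identify a tiling with the counting measure of its (cell, site) pairs. Convergence is tested against bounded continuous functions that vanish unless the cell meets a fixed ball.

**Proposition 8** (Local limit)**.** *For $d\ge5$, $\mathbb Q_n$ converges in probability to a deterministic, stationary and ergodic law $\mathbb Q$.*

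### 4.3 From the circuit to the tree

Put $\Theta_i^2=1+\sup_{t\ge1}t^{9/4}\big(p_t(i,i)-1/n\big)$.

**Theorem 9** (Tree limit)**.** *There is $\beta_d\in(0,\infty)$ with the following property. Take any deterministic sequence of sites and masses, with $n\to\infty$, such that*

- **(H1)** $\frac1n\sum_i a_i^{-0.1}(1+a_i+h_i)^{2.2}$ *is bounded;*
- **(H2)** $\sum_i\pi_i\Theta_i^{22}$ *is bounded;*
- **(H3)** $\mathbb Q_n\to\mathbb Q$.

*Then the distances in the weighted spanning tree between $k$ independent samples from $\pi$, divided by $\beta_d\sqrt n$, converge in law to $\mathcal D_k$.*

## 5 Discussion, limitations and conclusion

**Why a square root appears.** The chain of reassignments is a loop-erased walk. For $d\ge5$, erasing short loops leaves a positive fraction of the walk, and the walk mixes before it meets its distant past. Such meetings occur on the birthday scale $\sqrt n$. The proof gives $\beta_d=\ell/\sqrt\kappa$, where $\ell$ is the length retained per unit time and $\kappa/n$ is the rate of these meetings per pair of times.

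**What is and is not covered.** Theorem 3 concerns random positions of the moved point, and does not bound the largest count over all positions. The constant $\beta_d$ is not computed. Other costs, densities and capacities are not treated. We expect the dimension threshold to be sharp, since the four-dimensional lattice torus has a logarithmic correction (Schweinsberg, 2009), but we do not prove this.

**Conclusion.** The nonlocality of balanced assignment needs no special configuration. On uniform data in five or more dimensions, replacing one point changes of order $\sqrt n$ labels, spread evenly through the whole space.

# A NOTATION AND STANDARD FACTS

Constants $c,C$ never depend on $n$. They may depend on $d$, on fixed exponents and on the bounds in (H1) and (H2). We write $o_A(1)$ for a quantity whose limit superior in $n$ tends to zero as $A\to\infty$.

The first three facts below are in Lyons & Peres (2016, Chapters 4 and 10). The fourth is from Arratia et al. (1989).

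- **Wilson's algorithm.** Start from a root and successively attach loop-erased walks, each stopped on hitting the current tree. In any order of starting vertices, the result is the weighted spanning tree.
- **Domination.** If $G$ is a connected subnetwork of $G^+$, their weighted spanning trees can be coupled so that $\mathcal T(G^+)\cap G\subseteq\mathcal T(G)$.
- **Transfer currents.** The edges of the weighted spanning tree form a determinantal process whose kernel is the transfer-current matrix.
- **Poisson approximation.** Suppose each indicator $I_\alpha$ is independent of those outside a set $\mathcal N_\alpha\ni\alpha$. The total variation distance of the family from independent Poisson variables with the same means is at most
$$4\sum_\alpha\Big(\sum_{\beta\in\mathcal N_\alpha}\mathbb EI_\alpha\,\mathbb EI_\beta+\sum_{\beta\in\mathcal N_\alpha\setminus\{\alpha\}}\mathbb E[I_\alpha I_\beta]\Big).$$

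# B PROOFS

## B.1 LEMMA 2

Fix the sites. A *certificate* consists of potentials $w$ with all $a_i>0$, a spanning tree $\mathcal T$, and a bijection $e\mapsto X_e$ from its edges to the items, such that $X_e\in\mathcal C_i\cap\mathcal C_j$ whenever $e=ij$.

Given a certificate and a program $k$, send each $X_e$ to the endpoint of $e$ farther from $k$. This matches the items to the programs other than $k$. Every item lies in the cell of its partner, so the matching is optimal by duality.

These $n$ optimal matchings are almost surely unique, since each $c_i(X_v)-c_j(X_v)$ has a density. They determine the two endpoints attached to each item, hence the labelled tree, hence $w$ up to a constant. So almost surely there is at most one certificate.

If $x$ is interior to $\mathcal C_k$, duality forces $\sigma_x(x)=k$, and the remaining items are matched as above. Moving the root reverses exactly the edges on the path between the two roots. This gives (1) whenever a certificate exists.

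Now fix a tree and a bijection, and use the gauge $w_n=0$. The equations $w_i-w_j=c_i(X_e)-c_j(X_e)$ determine $w$ through a linear map of determinant $\pm1$. By the coarea formula, the probability of a certificate with these labels and with potentials in $dw$ is $\prod_{e\in\mathcal T}(h_e(w)/n)\,dw$. Summing over bijections gives the joint density

$$(n-1)!\prod_{e\in\mathcal T}\frac{h_e(w)}n .$$

By the matrix-tree theorem and Lemma 1, the sum of these products over trees is the Jacobian of $w\mapsto(a_1,\dots,a_{n-1})/n$. Thus $a/n$ has constant density $(n-1)!$ on the simplex. This density has total mass one, so a certificate exists almost surely. Claims (2) and (3) follow. □

## B.2 LEMMA 5

Follow a generic line through $Q$ in a coordinate direction $e$. At each facet the site jumps by a vector $\Delta y$ with $\Delta y\cdot e>0$. These numbers telescope to at most $r+2R\le3R$. By Cauchy–Schwarz, the squared oscillation of $v$ on the line is at most

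$$3R\sum_{\text{facets crossed}}\frac{|\Delta v|^2}{\Delta y\cdot e}.$$

The lines crossing $B\cap Q$ have transverse measure $|B\cap Q|\,(\Delta y\cdot e)/|\Delta y|$. The integral of the squared oscillation over all lines is therefore at most $3R\,\mathcal E_Q(v)$. Each line has length $r$, and variance on a cube is at most the sum of the mean variances in the $d$ directions. □

## B.3 PROPOSITION 6

Put $F_i=(f_k(i))_{0<\lambda_k\le\lambda}$, so that $|F|^2=\rho_\lambda$. Bessel's inequality and $m\ge a$ give

$$m_i|F_i|^2\le1,\qquad |F_S|^2\le\sum_i\frac{|\mathcal C_i\cap S|^2}{m_i|S|^2}\le\frac1{|S|}\quad(S\subseteq\mathbb T).\tag{2}$$

Let $\phi(z)=(|z|^2\wedge M)^{p-1}$ and $H=\sqrt{\phi(F)}\,F$. We must bound $I=\sum_im_i|H_i|^2$.

*Energy.* The derivative of $z\mapsto\phi(z)z$ is symmetric and at least $\phi(z)$ times the identity. The derivative of $z\mapsto\sqrt{\phi(z)}\,z$ has norm at most $p\sqrt{\phi(z)}$. Integrating along the segment from $F_j$ to $F_i$ gives

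$$|H_i-H_j|^2\le p^2\,(F_i-F_j)\cdot\big(\phi(F_i)F_i-\phi(F_j)F_j\big).$$

Multiply by $h_{ij}$, sum, and use the eigenvalue equations:

$$\mathcal E(H)\le p^2\lambda I.\tag{3}$$

*One cube.* We claim that

$$\int_Q|H|^2\le201\int_Q|H-H_Q|^2+16^p|Q|^{1-p}.\tag{4}$$

Put $u=|H_Q|$. The claim is clear if the variance of $H$ on $Q$ is at least $u^2/200$, so suppose it is smaller.

Write $F=\zeta(|H|)H$. The function $\zeta$ is nonincreasing, $t\zeta(t)$ is increasing, and $t\le(t\zeta(t))^p$. The set where $|H-H_Q|\le u/2$ fills at least $98\%$ of $Q$. On it, the component of $F$ along $H_Q$ is at least $u\zeta(u)/3$. Off it,

$$|F|\le\zeta(u)\max(u,|H|)\le6\zeta(u)\,|H-H_Q|^2/u.$$

Hence $|F_Q|\ge(0.98/3-0.03)\,u\zeta(u)\ge u\zeta(u)/4$. By (2), $u^2\le(4|F_Q|)^{2p}\le16^p|Q|^{-p}$, which proves (4).

*Summation.* Let $r_0=(1300\,dp^2\lambda RA)^{-1}$, so that $r_0\le R$. Tile $\mathbb T$ by cubes of side $r$, where $r\in[r_0/2,r_0]$ if $r_0<L$ and $r=L$ otherwise.

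By (2), the $nb$ exceptional programs contribute at most $M^{p-1}nb$ to $I$. Every other program has $m_i\le Aa_i$, and Lemma 5 applies to every cube meeting its cell. Equations (3) and (4) give

$$I\le M^{p-1}nb+A\big(603\,d\,rR\,p^2\lambda I+16^pn\,r^{-dp}\big).$$

The coefficient of $I$ on the right is below $1/2$. This proves (1) when $r_0<L$.

If $r_0\ge L$ and $b>0$, then $r^{-dp}=n^{-p}\le b$, and (1) follows again. If $r_0\ge L$ and $b=0$, an eigenvector with $0<\lambda_k\le\lambda$ would satisfy

$$1\le\sum_im_i\big(f_k(i)-\langle f_k\rangle\big)^2\le3dALR\lambda<1.$$

So there is none, and $I=0$. □

## B.4 THEOREM 7

It suffices to treat integers $p\ge2$. Put $\Psi=1+\mathbb E|\psi(0)|^{2p}$, which is finite because $|\psi|\le CL^2$. We prove $\Psi\le C\Psi^{0.99}$.

*Potentials bound the local scale.* Let $x$ lie in the polytope of $y$, with $|x-y|=t$. The concave function $f(z)=\psi(x+z)-|z|^2/2$ has a supergradient of norm $t$ at zero. The interior gradient estimate for concave functions gives $t\le C\,|f|_{B(0,\epsilon t)}/(\epsilon t)$. For a small fixed $\epsilon$, it follows that $|\psi|_{B(x,\epsilon t)}\ge ct^2$.

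Consequently, if $s_i>R\ge1$, the Hardy–Littlewood maximal function of $\psi$ is at least $cR^2$ throughout $B(y_i,1)$. By the maximal inequality and stationarity, this happens at a fixed point with probability at most $C\Psi R^{-4p}$. The number of sites in a unit ball has bounded moments of all orders. Integrating over the point and applying Hölder's inequality gives

$$\mathbb P(s_1>R)\le C(\Psi R^{-4p})^{0.99}.\tag{5}$$

*The local scale bounds the slow modes.* Put $\eta=1/(300p)$, $\omega(t)=\max(t,t^{1-\eta})$ and $m_i=\omega(a_i)$. Then $\sum m_i\le2n$. Lemma 2 gives $\mathbb P(a_i<t)\le t$, so $\mathbb P(m_i>Aa_i)\le A^{-1/\eta}$.

For $\lambda\le1$, apply (1) with $M=1$, $R=\lambda^{-0.55}$ and $A=\lambda^{-0.01}$:

$$\mathbb E\langle\rho_\lambda^p\wedge\rho_\lambda\rangle\le C\lambda^{-0.01}\big(\lambda^{0.44dp}+\Psi^{0.99}\lambda^{2.178p}+\lambda^{3p}\big)\le C\Psi^{0.99}\lambda^{2.1p}.\tag{6}$$

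The last step uses $d\ge5$.

*A variance inequality.* Write $a_i=n\gamma_i/S$, with independent standard exponentials $\gamma_i$ and $S=\sum\gamma_i$. The sum $S$ is independent of $(y,a)$.

If $f(0)=0$, Cauchy–Schwarz gives $f(t)^2\le\eta^{-1}t^\eta\int_0^tu^{1-\eta}f'(u)^2du$. Integrating against $e^{-t}$ gives

$$\mathbb Ef(\gamma_i)^2\le\frac2\eta\,\mathbb E\big[\omega(\gamma_i)f'(\gamma_i)^2\big].$$

Let $B$ be the ball of radius $1$ or $2$ about zero, and let $V=\psi_B$. Translation invariance gives $\mathbb EV=0$. Setting $\gamma_i=0$ removes all dependence of $V$ on the pair $(\gamma_i,y_i)$. The Efron–Stein inequality for these pairs therefore yields

$$\operatorname{Var}V\le C\,\mathbb E\Gamma,\qquad\Gamma=\sum_i\omega(\gamma_i)(\partial_{\gamma_i}V)^2.$$

The same argument for $V^p$ gives $\|V\|_{2p}^{2p}\le\|V\|_p^{2p}+C\|V\|_{2p}^{2p-2}\|\Gamma\|_p$. Interpolating the $L^p$ norm between $L^2$ and $L^{2p}$, we obtain

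$$\mathbb EV^{2p}\le C\,\mathbb E\Gamma^p.\tag{7}$$

*The slow modes bound the potentials.* Put $\xi_i=|\mathcal C_i\cap B|/|B|-a_i/n$ and $g=\sum_{\lambda_k>0}\lambda_k^{-1}(\xi\cdot f_k)f_k$, so that $L_Bg=\xi$. By Lemma 1, $dV=-\xi\cdot dw=-g\cdot da$. Thus $\partial_{\gamma_i}V=-(n/S)(g_i-\langle g\rangle)$. Using $a\le m$ and $\sum m_i\le2n$,

$$\Gamma\le6\,(n/S)^2\max(1,S/n)\,G,\qquad G=\sum_im_ig_i^2=\sum_{\lambda_k>0}\frac{(\xi\cdot f_k)^2}{\lambda_k^2}.$$

The prefactor is independent of $G$ and has bounded $p$-th moment for large $n$.

With $F$ as in B.3, let

$$\Sigma_\lambda=\sum_{0<\lambda_k\le\lambda}(\xi\cdot f_k)^2=|F_B-\langle F\rangle|^2.$$

By (2) and Jensen's inequality, $|F_B|^2\le\min\{C,(\rho_\lambda)_B\}$. Splitting $\rho_\lambda$ at height one gives $|F_B|^{2p}\le C(\rho_\lambda^p\wedge\rho_\lambda)_B$. Also, $\langle F\rangle$ is the mean of $F_B$ over translates of $B$. Stationarity and (6) now give $\|\Sigma_\lambda\|_p\le C\Psi^{0.99/p}\lambda^{2.1}$ for $\lambda\le1$, while $\Sigma_\infty\le C$ by (2). Therefore

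$$\|G\|_p\le C+\sum_{j\ge0}4^{j+1}\|\Sigma_{2^{-j}}\|_p\le C\Psi^{0.99/p}.$$

By (7), $\mathbb EV^{2p}\le C\Psi^{0.99}$ for both balls. Concavity of $\psi-|x|^2/2$ gives

$$\psi_{B(0,1)}-C\le\psi(0)\le2\psi_{B(0,1)}-\psi_{B(0,2)}+C.$$

Hence $\Psi\le C\Psi^{0.99}$, so $\Psi\le C$. Since $p$ is arbitrary, (5) bounds every moment of $s_1$.

*Heat kernel.* Now take $m=a$ and $A=1$. For $M\ge1$ put

$$R=M^{1/(2d)}\max(1,\lambda^{-1/2}),\qquad\Lambda=\max(\lambda^{d/2},\lambda^d).$$

Then $(\lambda R)^d=M^{1/2}\Lambda$ and $\mathbb Eb\le CR^{-2dp}\le CM^{-p}\Lambda^p$.

With $M=1$, (1) gives $\mathbb E\langle\rho_\lambda^p\mathbf 1_{\rho_\lambda\le1}\rangle\le C\Lambda^p$. With exponent $4p$ in place of $p$, it gives

$$\mathbb E\langle\rho_\lambda\mathbf 1_{\rho_\lambda>M}\rangle\le C\big(M^{1-2p}\Lambda^{4p}+M^{-p}\Lambda^p\big).$$

Multiply by $(2M)^{p-1}$ and sum over dyadic $M$. This yields $(\mathbb E\langle\rho_\lambda^p\rangle)^{1/p}\le C(\Lambda+\Lambda^4)$. The heat-kernel bound follows from Minkowski's inequality and

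$$p_t(i,i)-\frac1n=\int_0^\infty te^{-t\lambda}\rho_\lambda(i)\,d\lambda.\qquad\square$$

## B.5 PROPOSITION 8

*Subsequential limits.* By Lemma 2, the marked sites $(y_i,a_i)$ converge locally to a unit Poisson process $\Pi$ with independent exponential marks. The expected number of sites outside $B(0,R')$ whose cells meet $B(0,R)$ is at most

$$\int_{|y|>R'}\mathbb P(s_1\ge|y|-R)\,dy.$$

By Theorem 7 this tends to zero as $R'\to\infty$, uniformly in large $n$. That theorem and concavity also make $\psi$ tight locally uniformly. So the potentials and cell radii of the sites in any ball are tight.

In a bounded region the tiling is thus determined by a tight number of sites and potentials. Along subsequences we get a stationary limit $(\Pi,w,\psi,T)$. Its cells have the prescribed volumes, $\psi(0)$ and $|T(0)|^2$ are integrable, and

$$\psi(x)\le\tfrac12|x-y|^2-w(y)\quad\text{for every site }y.\tag{8}$$

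For almost every $x$, equality holds exactly when $y=T(x)$.

*Uniqueness.* Take two such limits, conditionally independent given $\Pi$. They are jointly stationary. Both $T$ and $T'$ send volume $a_i$ to $y_i$, so the mass-transport principle shows that $w(T(0))$ and $w(T'(0))$ have the same law. That law is integrable by the equality in (8). Hence

$$\tfrac12\mathbb E|T'(0)|^2-\tfrac12\mathbb E|T(0)|^2=\mathbb E\big[\tfrac12|T'(0)|^2-w(T'(0))-\psi(0)\big]\ge0.$$

Exchanging the two limits shows that both sides vanish, so $T=T'$ almost everywhere. The limiting tiling is therefore unique and is an equivariant function of $\Pi$. Its law $\mathbb Q$ is ergodic.

*Concentration.* The random measures $\mathbb Q_n$ are translation invariant and their means converge to $\mathbb Q$. They are therefore tight, and every limit is a random invariant measure with mean $\mathbb Q$. An ergodic measure is extreme among invariant measures, so every limit equals $\mathbb Q$ almost surely. □

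## B.6 THEOREM 9

Let $Z,Z'$ be independent two-sided stationary walks. The *block* $B_j$ is the set visited by $Z$ during $[j,j+1]$, and $B'_j$ is defined likewise. Set

$$q=1.1,\qquad\tau=\lceil n^{0.46}\rceil,\qquad r=\lceil n^{0.48}\rceil,\qquad\epsilon(t)=t^{-9/4}+1/n.$$

### Step 1: intersections and mixing

Put $u_i=1+a_i+h_i$, and let $\chi_j$ be the sum of $u_i$ over all visits during $[j,j+1]$. The sum over departures has compensator $\int(uh/a)(Z_t)\,dt$. Apply Jensen's inequality to the compensator and the Burkholder–Davis–Gundy inequality to the remaining martingale. With (H1), this gives

$$\mathbb E\chi_0^q\le\frac Cn\sum_i\big(a_i^{1-q}u_i^{2q}+u_i^{1+q}\big)\le C.\tag{9}$$

A stationary walk is at $i$ with probability $a_i/n$ and enters it at rate $h_i/n$. Hence

$$\mathbb P(B'_l\cap B_j\ne\emptyset\mid Z)\le\chi_j/n.\tag{10}$$

For $t\ge1$, Cauchy–Schwarz gives $p_t(i,i')\le\Theta_i\Theta_{i'}\epsilon(t)$. For $j\ge2$, the joint law of the trajectories in blocks $0$ and $j$ therefore has density at most $Cn\epsilon(j)\Theta(Z_1)\Theta(Z_j)$ with respect to independent trajectories. Using (9), (10), (H2) and Hölder's inequality,

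$$\mathbb P(B_0\cap B_j\ne\emptyset)\le C\epsilon(j)\,\mathbb E\big[(\Theta(Z_0)^2+\Theta(Z_1)^2)\chi_0\big]\le C\epsilon(j).\tag{11}$$

For a fixed set $S$, define $W(S)=n\,\mathbb E[\Theta(Z_0);\,B_0\cap S\ne\emptyset]$. By reversibility, $Z_1$ may replace $Z_0$ here. Call a block *tame* if its value of $W$ is at most $M$. Since $\mathbb EW(B'_0)\le\mathbb E[\Theta(Z_0)\chi_0]\le C$, equations (9) and (10) give

$$n\,\mathbb P(B_0,B_0'\text{ meet and are not both tame})=o_M(1).\tag{12}$$

Conditioning on $Z'$ and using the density bound gives, for $|j|\ge2$,

$$n\,\mathbb P\big(B_0\cap B_0'\ne\emptyset,\ B_j\cap B'_l\ne\emptyset,\ \text{all four tame}\big)\le CM^2\epsilon(|j|).\tag{13}$$

By symmetry, (13) holds with $\max(|j|,|l|)$ in place of $|j|$ whenever that maximum is at least two.

Finally, (H2) gives $\sum_{\lambda_k>0}e^{-t\lambda_k}\le Cnt^{-9/4}$. This sum is at most $1/2$ at some $t_0=O(n^{4/9})$, and so at most $2^{-j}$ at time $jt_0$. Parts of a stationary walk separated by time $\tau$ are therefore independent, up to a total variation error smaller than every power of $n$.

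### Step 2: cut times

By (H3), couple the tilings seen from a uniform point so that they converge almost surely. No three limiting sites are collinear, so distinct neighbours of a cell give distinct normals. Volumes and facet areas converge, and hence so do the jump rates. The expected number of jumps per unit time is bounded by (9), so the limiting walk does not explode. On any bounded time interval, the walks can now be coupled to agree with probability tending to one.

A *cut time* of the limiting walk is a jump time whose past and future visit disjoint sets. We show that cut times exist. By (11) and the Borel–Cantelli lemma, the sufficiently distant past and future are almost surely disjoint. Join these two sets by a shortest path in the network.

By countability, in almost every network there are a fixed simple path and rational times $t_-<t_+$ for which the following has positive probability. The walk is at the two ends of the path at times $t_-$ and $t_+$, and the sets $Z(-\infty,t_-]$, $Z[t_+,\infty)$ and the interior of the path are pairwise disjoint. Given the walk outside $(t_-,t_+)$, it follows exactly this path with positive probability. A cut time then occurs.

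The network seen from the walker's site is a stationary Markov process, by mass transport. For such a process, a shift-invariant event has conditional probability zero or one given the initial state. Thus cut times exist almost surely. By stationarity they have positive intensity and are unbounded in both directions.

For finite $n$, call a jump time $t$ a cut time if $Z[t-\tau,t)$ and $Z[t,t+\tau]$ are disjoint. Couple with the limiting walk on $[-A',A']$, where $A'\ge4A$. A limiting cut time in $[-A,A]$ can then be spoiled only by an intersection involving a time outside $[-A',A']$. By (11), this has probability at most $C\sum_{A'/2\le j\le3\tau}j\epsilon(j)=o_{A'}(1)$. We conclude that

$$\mathbb P\big(\text{there are cut times in }[-A,0]\text{ and in }[1,A]\big)=1-o_A(1).\tag{14}$$

### Step 3: the two constants

A *core* is a stationary walk of duration $r$. Loop-erase it chronologically, and represent each surviving vertex by its last visit. Let $\mathcal R_j\subseteq B_j$ consist of the surviving vertices whose last visit begins in $[j,j+1)$.

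By (11), a core contains a loop of duration at least $\tau$ with probability $O(r\tau^{-5/4}+r^2/n)=o(1)$. Without such a loop, erasure acts separately between cut times. By (14), away from the ends of the core, $\mathcal R_j$ can be computed from $Z[j-A,j+A]$ with probability $1-o_A(1)$. Any fixed number of consecutive $\mathcal R_j$ therefore converge, jointly with the walk and network, to their limiting counterparts. Since $|\mathcal R_j|\le\chi_j$, (9) gives

$$\frac1r\,\mathbb E\sum_j|\mathcal R_j|\longrightarrow\ell<\infty.$$

The visit just before a cut time survives, so $\ell>0$.

Take a second, independent core. Call $(j,l)$ a *hit* if $\mathcal R_j\cap B'_l\ne\emptyset$, and let $I$ indicate that some hit occurs. We claim that

$$\frac n{r^2}\,\mathbb EI\longrightarrow\kappa\in(0,\infty).\tag{15}$$

Let $K_A$ count the hits that have no lexicographically earlier hit within sup-distance $A$. The hits so counted are more than $A$ apart. Hence $K_A-I$ is nonnegative, and is at most the number of hits involving a block that is not tame, plus the number of pairs of tame hits more than $A$ apart. By (12) and (13),

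$$0\le\frac n{r^2}\,\mathbb E(K_A-I)\le o_M(1)+CM^2\big(A^{-1/4}+r^2/n\big).\tag{16}$$

For fixed $A$, the quantity $nr^{-2}\mathbb EK_A$ converges. To see this, condition on $Z$ and decompose according to the first time in $[l,l+1]$ at which $Z'$ is in $\mathcal R_j$. Either $Z'_l=i\in\mathcal R_j$, which has weight $a_i/n$, or $Z'$ enters along an edge $i'i$, which has weight $h_{i'i}\,dt/n$. Given this, its past and future are independent walks from the specified vertices. After multiplication by $n$, the probability that $(j,l)$ is counted is thus a function of nearby rates and walks of bounded duration, and is at most $\chi_j$. Step 2 and (9) give convergence of its mean.

Letting $A\to\infty$ and then $M\to\infty$ in (16) shows that the limit in (15) exists and depends only on $\mathbb Q$. It is finite by (10).

For positivity, note that $n\,\mathbb P((j,l)\text{ is a hit})\ge\mathbb E\sum_{i\in\mathcal R_j}a_i$. This is bounded below away from the ends of the core, because $\ell>0$. Fix $M$ large. By (12), the number $K$ of tame hits has $\mathbb EK\ge cr^2/n$. By (10) and (13), $\mathbb EK^2\le CM^2r^2/n$. Then $\mathbb EI\ge(\mathbb EK)^2/\mathbb EK^2$ gives $\kappa>0$.

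Set $t_n=\sqrt{n/\kappa}$ and $\beta_d=\ell/\sqrt\kappa$, so that $\ell t_n=\beta_d\sqrt n$.

### Step 4: Wilson's algorithm with killing

Fix $\theta>0$. Add a root joined to each program $i$ with conductance $\theta a_i/t_n$. Let $\mathcal F$ be the forest obtained by deleting this root from the enlarged spanning tree. In Wilson's algorithm, the branches from the $k$ sample points come from independent stationary walks with independent exponential lifetimes of mean $t_n/\theta$.

Observe each walk up to time $Ht_n$, for fixed $H$. This covers all lifetimes with probability at least $1-ke^{-\theta H}$, and we let $H\to\infty$ at the end of the step. Divide each walk into cores separated by gaps of duration $\tau$. There are $O(J)$ cores, where $J=\sqrt n/r$. By Step 1 they are independent up to a negligible error. Order them by walk and then by time.

Call a block *settled* if it lies between two cut times in one core. By (14), the expected fraction of unsettled blocks tends to zero. The following three statements hold with probability tending to one.

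**(a) No walk has a loop of duration between $\tau$ and $10r$.** By (11), the probability of such a loop is $O(\sqrt n\,\tau^{-5/4}+r/\sqrt n)=o(1)$.

**(b) Longer loops, and meetings of different walks, involve only settled blocks.** Whether a block is settled depends on its walk within time $r+\tau+1$. By mixing and (10), the expected number of exceptions is at most $o(1)$ plus $C$ times the average of $\mathbb E[\chi_j;\ j\text{ unsettled}]$. This tends to zero by (9).

**(c) No core meets two other cores.** Given a core, an independent core meets it with probability at most $Y=(r/n)\sum_j\chi_j$, where the sum is over its blocks. We have $\|Y\|_q\le CJ^{-2}$. The probability that some core has $Y>J^{-1.05}$ is thus $O(J^{1-0.95q})=o(1)$. After discarding such cores, the expected number of offending triples is $O(J^3J^{-1.05}J^{-2})=o(1)$.

For cores $u<v$, let $I_{uv}$ indicate that $v$ meets the loop erasure of $u$. The truncation in (c) changes its mean by $o(J^{-2})$. Indicators involving disjoint cores are independent. Poisson approximation, (15) and the bound in (c) now show that the pairs with $I_{uv}=1$ converge, in time units of $t_n$, to a Poisson process of intensity one on the set of pairs $u<v$.

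The total number of intersecting pairs of cores is tight, by (10). Their labels are exchangeable. Thus their times, the killing times and the starting times are separated by at least $\delta\sqrt n$ within each walk, with probability tending to one as $n\to\infty$ and then $\delta\to0$.

Enlarge each intersecting core, killing time and starting time to the nearest cut times on either side. Call the resulting intervals *special pieces*, and the intervals between them *ordinary pieces*. Almost all blocks are settled, so the special pieces have total duration $o_{\mathbb P}(\sqrt n)$. By (9) and Hölder's inequality, they and the unsettled blocks contain $o_{\mathbb P}(\sqrt n)$ visits.

By (a), (b), (c) and the definition of cut time, different pieces are disjoint, except for paired special pieces containing two intersecting cores. Within any piece, erasure acts separately between cut times. It therefore agrees on settled blocks with the erasure of the corresponding core. This has two consequences.

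- An ordinary piece of duration $t$ has erased length $\ell t+o_{\mathbb P}(\sqrt n)$. This follows from the law of large numbers for cores, which holds uniformly over partial sums by (9).
- The later piece of a pair meets the erasure of the earlier piece exactly when $I_{uv}=1$.

Up to $o_{\mathbb P}(\sqrt n)$ edges, Wilson's algorithm now reduces to the following rule on time intervals. Run the walks in order. On reaching the second time $v$ of a pair with $I_{uv}=1$:

- if $u$ survives in the current branch, erase everything between $u$ and $v$;
- if $u$ survives in an earlier branch, attach the current branch there and stop the walk;
- otherwise, continue.

At a killing time, stop the walk and make its branch a new component.

The decisions depend only on the order of finitely many times, which are almost surely distinct in the limit. The resulting distances are sums of gaps between these times. So the distance matrix in $\mathcal F$, divided by $\ell t_n$, converges to a matrix $\mathcal D_k^\theta$. This is the output of the rule for a unit Poisson process of pairs and killing rate $\theta$, with distance $\infty$ between different components.

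### Step 5: identification, and removal of the killing

Take the complete graph on $m$ vertices with unit conductances, and add a root with conductances $\theta\sqrt m$. Allowing steps that stay in place, its walk is a sequence of independent uniform vertices, killed with probability $\theta/(\sqrt m+\theta)$ per step. In time units of $\sqrt m$, coincidences converge to a unit Poisson process. Wilson's algorithm follows the same rule, so its limit is also $\mathcal D_k^\theta$.

On the complete graph, adding the root multiplies the transfer-current matrix of the original edges by $m/(m+\theta\sqrt m)$. The forest is therefore a uniform labelled tree with edges deleted independently, each with probability $\theta/(\sqrt m+\theta)$. It follows that $\mathcal D_k^\theta$ comes from the continuum random tree by cutting at rate $\theta$ per unit length. As $\theta\to0$, it is finite with probability tending to one and converges in law to $\mathcal D_k$.

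On our circuit, domination couples $\mathcal F\subseteq\mathcal T$, independently of the sample points. Whenever those points lie in one component of $\mathcal F$, their distances in $\mathcal F$ and $\mathcal T$ agree. Let $n\to\infty$ and then $\theta\to0$. □

## B.7 THEOREM 3

Let $\delta_i$ be the distance from $y_i$ to the nearest other site. The polytope of $y_i$ is convex and lies in a ball of radius $s_i$, so $h_i\le Cs_i^{d-1}/\delta_i$. We have $\mathbb P(\delta_i<t)\le Ct^d$ and $\mathbb P(a_i<t)\le t$. Hence $\mathbb E\delta_i^{-4.4}$ and $\mathbb Ea_i^{-1/2}$ are bounded, as are all positive moments of $a_i$. Theorem 7 and Hölder's inequality with exponents $2$, $5$ and $10/3$ bound the expectation of the sum in (H1).

The function $p_t(i,i)-1/n$ decreases in $t$, so

$$\Theta_i^2\le1+C\sum_{j\ge0}2^{9j/4}\big(p_{2^j}(i,i)-1/n\big).$$

Since $d/2>9/4$, Theorem 7 also bounds the expectation of the sum in (H2).

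Both sums are therefore tight, and $\mathbb Q_n\to\mathbb Q$ in probability by Proposition 8. Given $(y,a)$, the cells containing $U_1,\dots,U_k$ are independent samples from $\pi$. By Lemma 2, the reassignment counts are their distances in the weighted spanning tree.

Suppose the conditional law of the rescaled counts did not converge in probability to the law of $\mathcal D_k$. We could then select, along a subsequence, deterministic sites and masses satisfying (H1)–(H3) for which convergence fails. This contradicts Theorem 9. Finally, the off-diagonal entry of $\mathcal D_2$ has tail $e^{-t^2/2}$ (Aldous, 1991). □

## B.8 COROLLARY 4

As in B.7, it suffices to consider a deterministic sequence satisfying (H1)–(H3). Let $\varphi\ge0$ be continuous on the unit torus, and weight the uniform point $x$ in the definition of $\mathbb Q_n$ by $\varphi(x/L)$. The weighted measures are dominated by $\|\varphi\|_\infty\mathbb Q_n$ and are asymptotically translation invariant. By ergodicity they converge to $(\int\varphi)\,\mathbb Q$.

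Repeat the length calculations in Steps 3 and 4 of B.6, counting vertex $i$ with weight $\varphi(y_i/L)$. An ordinary piece of duration $t$ now contributes $\ell t\int\varphi+o_{\mathbb P}(\sqrt n)$. After Step 5, the total weight of the tree path is

$$N(U_1,U_2)\int\varphi+o_{\mathbb P}(\sqrt n).$$

The programs on this path are exactly those whose item changes. Dividing by their number and using Theorem 3 completes the proof. □
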